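\documentclass{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\rnk}{\mathrm{rank}}
\newcommand{\pen}{\mathrm{pen}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\mini}{minimize}

\title{Open sets of incomplete matrices with no best low-rank fit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine for which ranks $r$ the least-squares fit to a real matrix with
missing entries exists for almost all data. For $r=1$ it does, on every
pattern of observed entries. For each fixed $r\ge2$ it does not: if the
entries of a large matrix are observed independently with a fixed probability
in $(0,1)$, then with probability tending to one the pattern admits an open set
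of data with no best fit. The same holds for the hard, SCAD and MC+ spectral
penalties. On such data Hard-Impute diverges from every sufficiently good
start. We also construct a Gaussian model, with entries missing completely at
random under a special design, in which almost surely no best fit exists once
the sample is large.
\end{abstract}

\section{Introduction}
Tables of ratings, gene expressions or survey responses usually have holes.
Suppose that a real matrix $X_{m\times n}$ is observed on a set $\Omega$ of
positions, the \emph{pattern}. The classical way to extract its principal
components, and to predict the missing entries, is to solve
\begin{equation}\label{crit:rank}
\mini_{\rnk(Z)\le r}\quad L_X(Z)=\tfrac12\sum_{(i,j)\in\Omega}(Z_{ij}-X_{ij})^2 .
\end{equation}
This is commonly attempted by alternating between filling in the holes and
truncating an SVD \cite{kiers,troy,sj}.

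Mazumder, Hastie and Tibshirani \cite{mht} place this procedure in a family of
methods for
\begin{equation}\label{crit:pen}
\mini_Z\quad L_X(Z)+\sum_i\rho(d_i(Z)),
\end{equation}
where $d_1(Z)\ge d_2(Z)\ge\cdots$ are the singular values. The choice
$\rho(t)=\lambda t$ gives their convex method \textbf{Soft-Impute}. To reduce
its bias they propose concave penalties such as SCAD \cite{fanli} and MC+
\cite{zhang}, ending at $\rho(t)=\lambda 1\{t>0\}$, which gives
\textbf{Hard-Impute}. They announce convergence properties for these methods
and recommend good warm starts. The concave case is developed in \cite{msw}.

Criterion (\ref{crit:pen}) always has a solution when $\rho$ is concave,
nondecreasing and unbounded, because its sublevel sets are compact. SCAD, MC+
and the hard penalty are bounded. For them, and for (\ref{crit:rank}), one must
first ask whether there is a solution to converge to.

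There need not be. The data
$\left(\begin{smallmatrix}1&?\\0&1\end{smallmatrix}\right)$ can be fitted
arbitrarily well in rank one, but never exactly \cite{gg}; see \cite{ttv} for
further examples of non-closedness. This example disappears when the zero is
perturbed, so it says nothing about noisy data. The statistical question is
whether a best fit exists for \emph{almost all} $X$. Local well-posedness near
a regular low-rank matrix is established in \cite{sxz}. Over the complex
numbers, Qi, Micha\l{}ek and Lim \cite{qml} prove almost-everywhere existence
for a wide class of problems that includes completion. Over the reals, de Silva
and Lim \cite{dsl} show that best low-rank approximation fails on sets of
positive volume, but their examples are tensors of order at least three. We
know of no earlier answer for real matrices with missing entries.

In this paper we show that the answer changes between ranks one and two. In
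rank one a best fit exists for almost all data, whatever the pattern
(Theorem~\ref{thm:one}). For each fixed $r\ge2$, all but a vanishing fraction of
large patterns admit a nonempty open set of data with no best fit
(Lemma~\ref{lem:rich} and Theorem~\ref{thm:main}). On such a pattern the
least-squares estimator is undefined with positive probability, for every
signal and every positive level of Gaussian noise. The same holds for
(\ref{crit:pen}) with the hard, SCAD and MC+ penalties. On these data the
imputation algorithm diverges from every sufficiently good start
(Theorem~\ref{thm:algo}). Finally, for a suitable covariance matrix and a
suitable design with entries missing completely at random, the probability that
(\ref{crit:rank}) has no solution tends to one with the sample size
(Theorem~\ref{thm:mcar}).

The reason is that the closure of the set of fitted values can have a cusp,
whose tip corresponds to infinite imputed values. We find data near which every
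fit of rank $r$ has two small nonzero parameters $z$ and $x$, with
\begin{equation}\label{cusp}
z^3\approx x^2 .
\end{equation}
Over the reals this forces $z>0$. One of the fitted values is a positive
multiple of $z$. If the data ask for that value to be negative, the fit improves
as $z\downarrow0$ and the infimum is not attained. The main difficulty is to
ensure that no observed entry, in a pattern that we do not control, depends to
first order on the two-sided parameter $x/z$. Encoding arithmetic in a
configuration of vectors is the idea behind Mn\"ev's theorem \cite{mnev}; here
the arithmetic is done on rates of divergence. Reading a subspace from its
projections on $r+1$ coordinates is used in \cite{pbn}.

Our open sets are specially constructed, and we do not claim that they have
appreciable probability for an incoherent signal under uniform sampling. Our
proof for random square patterns needs a sampling rate above
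$(\log n/n)^{1/(r+1)}$. We also do not determine whether the particular warm
start recommended in \cite{mht} is among the divergent starts.

\section{Existence analysis}
\subsection{Notation}
As in \cite{mht}, $P_\Omega$ sets the entries outside $\Omega$ to zero, and
$P_\Omega^\perp(Z)=Z-P_\Omega(Z)$. We identify the data with
$P_\Omega(X)\in\R^\Omega$. Norms are Euclidean or Frobenius, and a prime on a
matrix or vector denotes its transpose. We write $N_j$ for the set of rows
observed in column $j$, and $A_S$ for the rows of $A$ indexed by $S$. Put
\[
\C_r=\{P_\Omega(Z):\rnk(Z)\le r\},\qquad L_X^*=\inf_{\rnk(Z)\le r}L_X(Z).
\]
Thus (\ref{crit:rank}) has a solution exactly when some point of
$\overline{\C_r}$ nearest to $X$ belongs to $\C_r$.

A matrix $Z$ of rank at most $r$ is \emph{stationary} for $X$ if its residual
$R=P_\Omega(X-Z)$ satisfies $Z'R=0$ and $RZ'=0$. Every solution of
(\ref{crit:rank}) is stationary, as one sees by multiplying it on either side
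by matrices near the identity.

\subsection{Rank one}
View $\Omega$ as a bipartite graph on the rows and columns, as is usual for
rank-one completion \cite{hhw}. For a vertex set $G$, let $X_G$ be the observed
entries whose row and column both lie in $G$. For disjoint vertex sets, write
$G\to H$ if some observed entry has its row in $G$ and its column in $H$.

\begin{lem}\label{lem:glue}
Let $G_1,\dots,G_k$ be disjoint vertex sets on which $\to$ has no directed
cycle, and choose a matrix of rank at most one on each. The array that agrees
with these matrices inside each set, and is zero at all other observed entries,
belongs to $\overline{\C_1}$.
\end{lem}
\begin{proof}
Number the sets so that arrows increase the index. On $G_l$ multiply the row
factors by $t^l$ and the column factors by $t^{-l}$. Give all other vertices
the factor zero, and let $t\to\infty$.
\end{proof}

\begin{thm}\label{thm:one}
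For every pattern $\Omega$ and almost every $X\in\R^\Omega$, problem
(\ref{crit:rank}) with $r=1$ has a solution, and its values on $\Omega$ are
unique.
\end{thm}
\begin{proof}
Almost every point has a unique nearest point in a given nonempty closed set,
since the distance function is differentiable almost everywhere. This gives
uniqueness.

Let $Y=\lim_k P_\Omega(a^k(b^k)')$ be a point of $\overline{\C_1}$ nearest to
$X$. Its nonzero entries form a graph. Call the components that contain an edge
\emph{blocks}. In a block $G$, let $t_G^k$ be the factor $a_i^k$ of one fixed
row. Following the edges of $G$ shows that
\[
a_i^k/t_G^k\to a_i\ne0,\qquad t_G^kb_j^k\to b_j\ne0
\]
for all its rows and columns. Hence $Y_{ij}=a_ib_j$ at all observed entries
inside $G$. If $G\to H$, the corresponding entry of $Y$ is zero, so
$t_G^k/t_H^k\to0$. The arrows between blocks therefore have no directed cycle.
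If there are no arrows, extending $a$ and $b$ by zeros shows that $Y\in\C_1$.

Suppose that there is an arrow. By Lemma~\ref{lem:glue}, we can replace $Y_G$
by any other rank-one fit on $G$ and stay in $\overline{\C_1}$. So, for each
block, $Y_G$ is a nearest point to $X_G$ in the closure of the rank-one fits on
$G$.

Choose an arrow $G\to H$ with no longer directed path from $G$ to $H$. Merging
$G$ and $H$ creates no cycle. On the merged set use the factors
$(\epsilon a,b/\epsilon)$ on $G$ and $(a,b)$ on $H$. By Lemma~\ref{lem:glue} we
obtain a point of $\overline{\C_1}$ that differs from $Y$ only in having
$\epsilon a_ib_j$ at the observed entries from $G$ to $H$. Both signs of
$\epsilon$ are allowed, so optimality gives
\begin{equation}\label{eq:hyper}
\sum_{(i,j)\in\Omega:\ i\in G,\ j\in H}X_{ij}a_ib_j=0 .
\end{equation}
Fix the vertex sets $G$ and $H$. For almost all $(X_G,X_H)$ the nearest points
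$Y_G,Y_H$ are unique, and they determine the nonzero coefficients in
(\ref{eq:hyper}) up to a common factor. The entries of $X$ in (\ref{eq:hyper})
are distinct from those of $X_G$ and $X_H$, and are confined to a hyperplane.
The set of data for which this occurs is semialgebraic, hence measurable, and
is null by Fubini's theorem. There are only finitely many pairs $(G,H)$.
\end{proof}

\section{From rank one to higher ranks}\label{sec:higher}
Fix integers $r\ge2$ and $J\ge0$, and put
\[
D=12\cdot2^J,\qquad q=5r+10+J(r+3).
\]
The choice $J=0$ suffices for non-existence. Larger values of $J$ make the
infimum harder to approach.

\subsection{Rich patterns}
We call $\Omega$ \emph{rich} (for $r$ and $J$) if $m\ge q+r+1$ and there is a
set $K$ of $q$ rows with the following property. For every set $S$ of $r+1$
rows, at least $r$ columns $j$ satisfy
\begin{equation}\label{eq:rich}
S\subset N_j\quad\mbox{and}\quad N_j\cap K\subset S .
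\end{equation}
For example, with $r=2$ and $J=0$, take $23$ rows and, for each triple of rows,
two columns observed on exactly that triple.

\begin{lem}\label{lem:rich}
Let $m\ge q+r+1$, and observe entries independently with probability $p$. If
$np^{r+1}(1-p)^q/\log m\to\infty$, then $\Omega$ is rich with probability
tending to one. In particular this holds for fixed $p\in(0,1)$ when
$m\le n\to\infty$.
\end{lem}
\begin{proof}
Fix any $K$. For each $S$, the number of columns satisfying (\ref{eq:rich}) is
binomial with mean at least $\mu=np^{r+1}(1-p)^q$. Once $\mu\ge2r$, it is less
than $r$ with probability at most $e^{-\mu/8}$. There are at most $m^{r+1}$
sets $S$.
\end{proof}

Transposition does not affect (\ref{crit:rank}) or (\ref{crit:pen}), so
$m\le n$ is no restriction. For the rest of this section $\Omega$ is a fixed
rich pattern. Constants may depend on it and on the base point chosen below.

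\subsection{A degenerating family of factors}\label{sec:family}
Each row $i$ receives a \emph{level} $e_i$ from the set
\[
\mathcal E=\{0,2,4,6,9\}\cup\{12,24,48,\dots,D\}.
\]
No two levels differ by one. The rows outside $K$ have level $0$. We number $r$
of them as $F_0=\{1,\dots,r\}$ and call these the \emph{anchors}. The set $K$ is
divided into a \emph{frame} $F_e$ of $r$ rows at each positive level $e$, and
the following \emph{clusters}:
\begin{center}
\begin{tabular}{c|c}
gap $\delta$ of the cluster & levels of its rows\\\hline
$2$ & $2,\ 4,\ 6,\ 6$\\
$3$ & $9,\ 12,\ 12$\\
each of $6,12,24,\dots,D/2$ & $\delta,\ 2\delta,\ 2\delta$
\end{tabular}
\end{center}
This uses exactly $q$ rows. Every positive level occurs in a cluster, and
$e_i-\delta\in\mathcal E$ for every row $i$ of a cluster with gap $\delta$.
Rows outside the clusters are called \emph{plain}.

For real $s\ne0$, define the $m\times r$ matrix $A(\theta,s)$ by its rows
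\begin{equation}\label{eq:family}
a_i=\begin{cases}
s^{-e_i}v_i & \mbox{if $i$ is plain},\\
\alpha_is^{-e_i}(v_c+s^\delta y_i) & \mbox{if $i$ lies in the cluster $c$ with gap $\delta$}.
\end{cases}
\end{equation}
Here $\theta$ collects the scalars $\alpha_i$ and the row vectors
$v_i,v_c,y_i\in\R^r$.

Given a set $S$ of rows, choose in each cluster that meets $S$ a row $h\in S$
of highest level, its \emph{leader}. Replace every other row $g\in S$ of that
cluster by
\begin{equation}\label{eq:reduce}
a_g-\frac{\alpha_g}{\alpha_h}s^{e_h-e_g}a_h
=s^{-(e_g-\delta)}\alpha_g(y_g-y_h).
\end{equation}
These row operations give
\begin{equation}\label{eq:udv}
U_SA_S=\mathrm{diag}(s^{-\tilde e_i})\,V^S,\qquad\tilde e_i\in\mathcal E,
\end{equation}
where $\det U_S=1$ and the rows of $V^S$ are the vectors $v_i$,
$\alpha_h(v_c+s^\delta y_h)$ and $\alpha_g(y_g-y_h)$.

Fix a base point $\theta^*$ at which all $\alpha_i^*=1$, the anchor vectors are
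the standard basis, and the other vectors are generic. By generic we mean that,
for every $S$ and every choice of leaders, any $r$ or fewer rows of
$V^S(\theta^*,0)$ are independent. This is possible because, apart from the
anchors, these rows can be prescribed freely for each single choice of $S$ and
leaders. For a row $i$ in cluster $c$ we write $v_i^*=v_c^*$.

Call a function of some parameters and of $s$ \emph{flat} if it is analytic
near the base point and $s=0$, and its derivative in $s$ vanishes identically
on $s=0$. Flat functions are closed under sums, products, division by a flat
function that is nonzero at the base point, and substitution of flat functions
for the parameters. The power $s^k$ is flat for $k=0$ and for all $k\ge2$.

\begin{lem}\label{lem:flat}
For every nonempty set $S$ of rows there is a flat matrix $\Phi_S(\theta,s)$,
with $\min(|S|,r)$ independent columns near $(\theta^*,0)$, that has the same
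column space as $A_S(\theta,s)$ when $s\ne0$.

Let $W_S$ be the column space of $\Phi_S(\theta^*,0)$. If $S\subset N$,
$|S|\ge r$ and $N\cap K\subset S$, then restriction to the coordinates in $S$
maps $W_N$ onto $W_S$.
\end{lem}
\begin{proof}
If $|S|<r$, then $A_S$ has independent rows by (\ref{eq:udv}), and we take
$\Phi_S=I$. Otherwise let $S_0\subset S$ consist of $r$ rows with the largest
reduced levels $\tilde e_i$, let $V_0$ be the corresponding rows of $V^S$, and
put
\[
\Phi_S=A_SV_0^{-1}\,\mathrm{diag}(s^{\tilde e_k})_{k\in S_0}.
\]
The rows of $U_S\Phi_S$ in $S_0$ form the identity. For $i\notin S_0$, its
$(i,k)$ entry is $s^{\tilde e_k-\tilde e_i}(V^SV_0^{-1})_{ik}$. The exponent is
a nonnegative difference of levels, so it is $0$ or at least $2$. Hence
$U_S\Phi_S$ is flat and has rank $r$. The matrices $U_S$ and $U_S^{-1}$ are flat
for the same reason, which proves the first claim.

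The space $W_S$ is the limit of the column space of $A_S(\theta^*,s)$, so it
does not depend on the choices made. In the second claim, $N\setminus S$
consists of plain rows of level $0$. We can therefore use the same leaders and
the same $S_0$ for $N$ and $S$. Then $\Phi_S$ is the restriction of $\Phi_N$.
\end{proof}

\subsection{Forcing the cusp}
For $|S|=r+1$ the space $W_S$ is a hyperplane. Its normal $\nu_S^*$ is the limit
of the suitably scaled linear relation among the rows of $A_S(\theta^*,s)$. We
use four kinds of \emph{test sets} $S$.
\begin{enumerate}
\item[(T1)] $F_0\cup\{i\}$ with $i\notin F_0$. The normal is $(v_i^*,-1)$ if
$e_i=0$, and $(v_i^*,0)$ otherwise.
\item[(T2)] $F_e\cup\{i\}$, where $i$ is a cluster row of level $e$. The normal
is $((c_k)_{k\in F_e},-1)$, where $v_i^*=\sum_kc_kv_k^*$. All $c_k$ are nonzero
by genericity.
\item[(T3)] Two rows $g,h$ of one cluster with $e_h\ge e_g$, together with the
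first $r-1$ rows $k$ of $F_{e_g-\delta}$. The normal has entry $-1$ at $g$ and
entries $b_k$ at the frame rows, where
$y_g^*-y_h^*\equiv\sum_kb_kv_k^*$ modulo $v_c^*$.
\item[(T4)] $F_2\cup\{1\}$.
\end{enumerate}
To obtain the normal in (T3), expand $y_g^*-y_h^*$ in (\ref{eq:reduce}) in the
basis formed by $v_c^*+s^\delta y_h^*$ and the $v_k^*$. This expresses $a_g$
through $a_h$ and the $a_k$, with coefficients that converge as $s\to0$.

The next lemma shows that approximate agreement on the test sets forces a
matrix into the family (\ref{eq:family}), with $s$ real.

\begin{lem}\label{lem:rigid}
Let $A$ be a real $m\times r$ matrix with $A_{F_0}=I$. Suppose that for each
test set $S$ there is a vector $\nu_S$ with
\[
\|\nu_S-\nu_S^*\|\le\Delta,\qquad\Big\|\sum_{i\in S}\nu_{S,i}\,a_i\Big\|\le\Delta .
\]
If $\Delta$ is small enough, then $A=A(\theta,s)$ for some $\theta$ and real
$s\ne0$ with $\|\theta-\theta^*\|+s^2=O(\Delta)$.
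\end{lem}
\begin{proof}
Write $t\approx\tilde t$ when $t/\tilde t=1+O(\Delta)$.

\emph{Sizes.} By (T1), $a_i=v_i^*+O(\Delta)$ at level $0$. At positive levels
(T1) gives $a_i=t_i(v_i^*+O(\Delta))$ with $1/t_i=O(\Delta)$. Then (T2) gives
\[
v_i^*+O(\Delta)=\sum_{k\in F_e}\frac{t_k}{t_i}\,\big(c_kv_k^*+O(\Delta)\big).
\]
The vectors $c_kv_k^*$ form a basis and sum to $v_i^*$, so $t_k\approx t_i$.
Hence there are real numbers $\tau_e$, with $\tau_0=1$ and
$1/\tau_e=O(\Delta)$ for $e>0$, such that
\begin{equation}\label{eq:size}
a_i=\tau_{e_i}\big(v_i^*+O(\Delta)\big)\quad\mbox{for every row }i.
\end{equation}

\emph{Angles.} Consider a cluster $c$ with gap $\delta$, and fix a linear form
$\ell$ with $\ell(v_c^*)=1$. For the rows of the cluster put
\[
u_i=a_i/\ell(a_i)=v_c^*+O(\Delta),\qquad\bar y_i=y_i^*-\ell(y_i^*)v_c^* .
\]
Apply the map $a\mapsto a-\ell(a)u_h$ to the approximate relation on a set of
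type (T3). It sends $a_h$ to $0$ and $a_g$ to $\ell(a_g)(u_g-u_h)$. By
(\ref{eq:size}), it sends the combination of frame rows to
$\tau_{e_g-\delta}(\bar y_g-\bar y_h+O(\Delta))$. Since
$\ell(a_g)\approx\tau_{e_g}$ and $|\tau_{e_g-\delta}|\ge1$, we obtain
\begin{equation}\label{eq:angle}
u_g-u_h=\frac{\tau_{e_g-\delta}}{\tau_{e_g}}\big(\bar y_g-\bar y_h+O(\Delta)\big).
\end{equation}
Let $h_1,h_2$ be the two highest rows of the cluster. For every row $g$ of the
cluster,
\[
u_{h_2}-u_{h_1}=\frac{\tau_{e_g-\delta}}{\tau_{e_g}}
\big(\bar y_{h_2}-\bar y_{h_1}+O(\Delta)\big).
\]
For $g\in\{h_1,h_2\}$ this is (\ref{eq:angle}). For a lower row it is the
difference of (\ref{eq:angle}) with $h=h_1$ and with $h=h_2$. Since $r\ge2$,
the vectors $y_{h_2}^*-y_{h_1}^*$ and $v_c^*$ are independent, so
$\bar y_{h_2}\ne\bar y_{h_1}$. Therefore the ratios
$\tau_{e_g-\delta}/\tau_{e_g}$ within one cluster agree up to factors
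$1+O(\Delta)$.

\emph{The cusp.} For the three kinds of cluster this says
\[
\frac1{\tau_2}\approx\frac{\tau_2}{\tau_4}\approx\frac{\tau_4}{\tau_6},\qquad
\frac{\tau_6}{\tau_9}\approx\frac{\tau_9}{\tau_{12}},\qquad
\frac1{\tau_\delta}\approx\frac{\tau_\delta}{\tau_{2\delta}}
\quad(\delta=6,12,\dots,D/2).
\]
With $z=1/\tau_2$ and $x=\tau_6/\tau_9$ we get
$z^3\approx1/\tau_6\approx\tau_6/\tau_{12}\approx x^2$, which is (\ref{cusp}).
Let $s$ be the real cube root of $x$. As $z$ is real, $z\approx s^2$. It follows
that $s^2=O(\Delta)$ and that $\tau_e\approx s^{-e}$ for all $e\in\mathcal E$.

\emph{The parameters.} For plain rows put $v_i=s^{e_i}a_i=v_i^*+O(\Delta)$. In
a cluster put $v_c=u_{h_1}-s^\delta\bar y_{h_1}=v_c^*+O(\Delta)$. By
(\ref{eq:angle}), $u_i=v_c+s^\delta(\bar y_i+O(\Delta))$, and so
\[
\big(1+s^\delta\ell(y_i^*)\big)u_i=v_c+s^\delta y_i
\quad\mbox{with}\quad y_i=y_i^*+O(\Delta).
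\]
Thus (\ref{eq:family}) holds with
$\alpha_i=s^{e_i}\ell(a_i)/(1+s^\delta\ell(y_i^*))=1+O(\Delta)$.
\end{proof}

We now pass from factors to fitted values. Let
$\omega=(\theta,\beta_1,\dots,\beta_n)$, and let $\phi(\omega,s)\in\R^\Omega$
have the observed values $\Phi_{N_j}(\theta,s)\beta_j$ in column $j$ (empty
columns are ignored). The map $\phi$ is flat.

\begin{lem}\label{lem:local}
There are a base point $\omega^*=(\theta^*,\beta^*)$ and a column $j_0$ for
which the following hold near $(\omega^*,0)$, with $X^*=\phi(\omega^*,0)$.
\begin{enumerate}
\item[(a)] $\phi(\omega,s)\in\C_r$ for $s\ne0$, and hence
$\phi(\omega,0)\in\overline{\C_r}$. The array $X^*$ contains an invertible,
fully observed $r\times r$ block.
\item[(b)] $\phi_{1j_0}(\omega,s)=s^2\chi(\omega,s)$, with $\chi$ analytic and
$\chi(\omega^*,0)>0$.
\item[(c)] If $\rnk(Z)\le r$ and $\Delta=\|P_\Omega(Z)-X^*\|$ is small enough,
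then $P_\Omega(Z)=\phi(\omega,s)$, where
\[
s\ne0,\qquad\|\omega-\omega^*\|+s^2=O(\Delta),\qquad|s|^{-D}=O(\|Z\|).
\]
\item[(d)] If this $Z$ is stationary for some data, then its residual is
orthogonal to every first partial derivative of $\phi$ at $(\omega,s)$.
\end{enumerate}
\end{lem}
\begin{proof}
For each test set $S$ select $r$ columns satisfying (\ref{eq:rich}). By
Lemma~\ref{lem:flat}, a generic $\beta^*$ makes their restrictions to $S$ a
basis of $W_S$, for all test sets at once. There is a row $i\notin F_0$ of level
$0$, and the normal of $W_{F_0\cup\{i\}}$ is nonzero at $i$. So the anchor rows
of the $r$ columns selected for this set form an invertible block. The rest of
(a) follows from Lemma~\ref{lem:flat}.

Let $j_0$ be a column selected for (T4). For this column $S_0=F_2$, so
$\phi_{1j_0}=s^2v_1V_0^{-1}\beta_{j_0}$. The coefficient of $s^2$ is nonzero for
generic $\beta_{j_0}^*$. Changing the sign of $\beta_{j_0}^*$ if necessary gives
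(b).

For (c), the block in (a) remains invertible in $Z$, with bounded inverse. Hence
$Z=AB$, where $B=Z_{F_0}$ has rank $r$, $A_{F_0}=I$ and $\|A\|=O(\|Z\|)$. For a
test set $S$, the submatrix of $Z$ on $S$ and the selected columns has rank $r$.
It has a left null vector $\nu_S=\nu_S^*+O(\Delta)$. The selected columns span
the column space of $Z$, so $\nu_S$ annihilates $Z_S$ and therefore $A_S$.
Lemma~\ref{lem:rigid} gives $A=A(\theta,s)$ with the stated bounds on $\theta$
and $s$. A row of level $D$ gives $|s|^{-D}=O(\|A\|)$. The observed part of
column $j$ equals $\Phi_{N_j}(\theta,s)\beta_j$ for a unique $\beta_j$. By
flatness $\Phi_{N_j}(\theta,s)=\Phi_{N_j}(\theta^*,0)+O(\Delta)$, so
$\beta_j=\beta_j^*+O(\Delta)$.

For (d), each $A_{N_j}$ has constant rank near the given point $(\theta,s)$.
Hence $B$ extends to a differentiable function of the parameters with
$\phi=P_\Omega(AB)$. Every derivative of $\phi$ then has the form
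$P_\Omega(\dot AB+A\dot B)$. Since $A$ and $B$ have rank $r$, stationarity gives
$RB'=0$ and $A'R=0$, which proves (d).
\end{proof}

\subsection{Non-existence}
Let $T$ be the span of the derivatives of $\phi$ in $\omega$ at $(\omega^*,0)$.
Put $\psi=\frac12\partial_s^2\phi(\omega^*,0)$, and let $\psi^\perp$ be its
component orthogonal to $T$. Let $E\in\R^\Omega$ be the unit vector at position
$(1,j_0)$. By Lemma~\ref{lem:local}(b), $E$ is orthogonal to $T$ and
\begin{equation}\label{eq:trans}
\ip{E}{\psi^\perp}=\ip{E}{\psi}>0 .
\end{equation}
In particular $\psi^\perp\ne0$.

\begin{lem}\label{lem:nostat}
Let $\mathcal B$ be a compact subset of the half-space
$\{\xi:\ip{\xi}{\psi^\perp}<0\}$. There is an $\epsilon>0$ such that, for all
$\xi\in\mathcal B$ and $0<\sigma\le\epsilon$, no $Z$ of rank at most $r$ with
$\|P_\Omega(Z)-X^*\|\le\epsilon$ is stationary for $X^*+\sigma\xi$.
\end{lem}
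\begin{proof}
Suppose that $Z$ is such a stationary point, and use Lemma~\ref{lem:local}(c).
Since $\phi$ is flat, Taylor's formula gives
\[
P_\Omega(Z)-X^*=t+s^2\psi+O(\Delta^{3/2})\quad\mbox{for some }t\in T .
\]
Thus $R=\sigma\xi-t-s^2\psi+O(\Delta^{3/2})$ and $\|R\|=O(\sigma+\Delta)$.

By Lemma~\ref{lem:local}(d), $R$ is orthogonal to the derivatives of $\phi$ in
$\omega$, which are within $O(\Delta)$ of a fixed spanning set of $T$. Because
$s\ne0$, it is also orthogonal to
$\partial_s\phi/(2s)=\psi+O(\Delta^{1/2})$. Let $\Pi$ be the orthogonal
projection on $T+\R\psi$. Then $\Pi R=O(\Delta^{1/2}\|R\|)$, and therefore
\[
t+s^2\psi=\sigma\Pi\xi+O\big(\Delta^{1/2}(\sigma+\Delta)\big).
\]
The left side has norm $\Delta+O(\Delta^{3/2})$, so $\Delta=O(\sigma)$ when
$\epsilon$ is small. The inner product with $\psi^\perp$ now gives
\[
s^2\|\psi^\perp\|^2=\sigma\ip{\xi}{\psi^\perp}+O(\sigma^{3/2}).
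\]
For small $\epsilon$ the right side is negative on all of $\mathcal B$, a
contradiction.
\end{proof}

\begin{lem}\label{lem:gap}
Let $\eta>0$ and $\sigma>0$ be small enough, and let $X=X^*+\sigma\xi$ with
$\|\xi+E\|\le\eta$. Then $L_X^*>0$, and there is a $c>0$ such that
\begin{equation}\label{eq:gap}
L_X(Z)-L_X^*\ge c\,(1+\|Z\|)^{-2/D}\quad\mbox{whenever }\rnk(Z)\le r .
\end{equation}
\end{lem}
\begin{proof}
Since $X^*\in\overline{\C_r}$, we have $L_X^*\le\frac12\sigma^2(1+\eta)^2$. It
is therefore enough to consider $Z$ with $\|R\|\le\sigma(1+2\eta)$. For small
$\sigma$, Lemma~\ref{lem:local}(c) applies to such $Z$. Put
$Y=\phi(\omega,s)=P_\Omega(Z)$, $Y^0=\phi(\omega,0)$ and $\zeta=Y_{1j_0}$. By
Lemma~\ref{lem:local}(b) and flatness,
\[
Y^0_{1j_0}=0,\qquad\zeta\ge c_1s^2>0,\qquad\|Y-Y^0\|\le C_1\zeta,
\]
with constants independent of $\eta$ and $\sigma$.

We have $R_{1j_0}\le-\sigma(1-\eta)-\zeta$. This shows that $L_X^*>0$. It also
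shows that $\zeta\le3\eta\sigma$, and that the other entries of $R$ have total
norm at most $3\sigma\sqrt\eta$. Hence, for small $\eta$,
\begin{align*}
\tfrac12\|X-Y^0\|^2-L_X(Z)&=\ip{R}{Y-Y^0}+\tfrac12\|Y-Y^0\|^2\\
&\le\sigma\zeta\left(-(1-\eta)+3C_1\sqrt\eta+\tfrac32C_1^2\eta\right)
\le-\tfrac12\sigma\zeta .
\end{align*}
As $Y^0\in\overline{\C_r}$, this gives $L_X(Z)-L_X^*\ge c_1\sigma s^2/2$. Now
use $|s|^{-D}=O(\|Z\|)$.
\end{proof}

\begin{thm}\label{thm:main}
Let $r\ge2$, $J\ge0$ and $D=12\cdot2^J$, and let $\Omega$ be rich.
\begin{enumerate}
\item[(a)] For every $C>1$ there is a nonempty open set
$\mathcal U\subset\R^\Omega$ on which problem (\ref{crit:rank}) has no
solution. For $X\in\mathcal U$ we have $L_X^*>0$, inequality (\ref{eq:gap})
holds, and no stationary point has $L_X(Z)\le CL_X^*$.
\item[(b)] There are matrices $M_\sigma$ of rank $r$, depending on $\Omega$ and
$\sigma$, such that for data $X=M_\sigma+\sigma\xi$ with independent standard
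normal $\xi_{ij}$,
\[
\liminf_{\sigma\downarrow0}\ \Pr\{\mbox{problem (\ref{crit:rank}) has no solution}\}\ge\tfrac12 .
\]
\end{enumerate}
\end{thm}
\begin{proof}
For (a), let $\mathcal B$ be the closed ball of radius $\eta$ about $-E$. For
small $\eta$ it satisfies the hypothesis of Lemma~\ref{lem:nostat}, by
(\ref{eq:trans}). Let $\mathcal U$ be the interior of $X^*+\sigma\mathcal B$.
Lemma~\ref{lem:gap} gives (\ref{eq:gap}), which excludes a solution. If
$L_X(Z)\le CL_X^*$, then
\begin{equation}\label{eq:close}
\|P_\Omega(Z)-X^*\|\le(1+\sqrt C)\,\sigma\|\xi\| .
\end{equation}
For small $\sigma$, Lemma~\ref{lem:nostat} shows that such a $Z$ is not
stationary.

For (b), choose $M_\sigma$ of rank $r$ with
$P_\Omega(M_\sigma)=\phi(\omega^*,\sigma)=X^*+O(\sigma^2)$. The observed data
are then $X^*+\sigma(\xi+O(\sigma))$. Fix $\xi$ with $\ip{\xi}{\psi^\perp}<0$.
A solution would be stationary, and within $O(\sigma)$ of $X^*$ on $\Omega$ as
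in (\ref{eq:close}). Lemma~\ref{lem:nostat}, applied to a small ball about
$\xi$, rules this out for all small $\sigma$. The half-space has probability
$1/2$, and Fatou's lemma finishes the proof.
\end{proof}

The signals in (b) have bounded observed entries, but some of their unobserved
entries tend to infinity as $\sigma\to0$. Section~\ref{sec:mcar} gives a model
in which the values are independent of the pattern.

\section{Algorithm and divergence analysis}
\subsection{Algorithm}
Write either criterion as $f(Z)=L_X(Z)+\pen(Z)$, where $\pen$ is nonnegative
and lower semicontinuous. For (\ref{crit:rank}), $\pen$ is $0$ on matrices of
rank at most $r$ and $+\infty$ elsewhere. The surrogate of \cite{mht} is
\[
Q(Z\mid\tilde Z)=\tfrac12\|P_\Omega(X)+P_\Omega^\perp(\tilde Z)-Z\|^2+\pen(Z)
=f(Z)+\tfrac12\|P_\Omega^\perp(Z-\tilde Z)\|^2 .
\]

\begin{algorithm}[ht]
\caption{Imputation and thresholding, as in \cite{mht}}\label{algo}
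\begin{enumerate}
\item Choose $Z^0$ with $f(Z^0)<\infty$.
\item For $k=0,1,\dots$, let $Z^{k+1}$ be any minimizer of $Q(\,\cdot\mid Z^k)$.
\end{enumerate}
\end{algorithm}

With $\pen=\lambda\,\rnk$ this is \textbf{Hard-Impute}. With the rank constraint
it is the fixed-rank version \cite{kiers,sj}. We call $Z$ a \emph{fixed point}
if it minimizes $Q(\,\cdot\mid Z)$. Every minimizer of $f$ is a fixed point. The
next lemma is the usual descent argument.

\begin{lem}\label{lem:descent}
The iterates satisfy $\|Z^k\|=O(\sqrt k)$. Every limit point $\bar Z$ is a
fixed point with $f(\bar Z)\le f(Z^0)$.
\end{lem}
\begin{proof}
We have $f(Z^{k+1})+\frac12\|P_\Omega^\perp(Z^{k+1}-Z^k)\|^2\le f(Z^k)$. So
$f(Z^k)$ decreases to a limit $f_\infty$, the observed entries stay bounded, and
the increments of the unobserved entries are square summable. The
Cauchy--Schwarz inequality gives the first claim. For every $Z$ we have
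$f_\infty\le f(Z^{k+1})\le Q(Z\mid Z^k)$. Along a subsequence converging to
$\bar Z$, lower semicontinuity gives
$Q(\bar Z\mid\bar Z)=f(\bar Z)\le f_\infty\le Q(Z\mid\bar Z)$.
\end{proof}

\subsection{Divergence}
Call $\rho:[0,\infty)\to[0,\infty)$ \emph{saturating} if it is concave and
nondecreasing, $\rho(0)=0$, and $\rho$ equals a constant $\rho_\infty>0$ on
$[t_0,\infty)$ for some $t_0>0$. The hard, SCAD and MC+ penalties are
saturating.

\begin{thm}\label{thm:algo}
Let $\Omega$ be rich for some $r\ge2$ and $J\ge0$.
\begin{enumerate}
\item[(a)] Run Algorithm~\ref{algo} with the constraint $\rnk(Z)\le r$, on data
in the set $\mathcal U$ of Theorem~\ref{thm:main}. If $L_X(Z^0)\le CL_X^*$, then
$\|Z^k\|\to\infty$. For every start there is a $c>0$ with
$L_X(Z^k)-L_X^*\ge ck^{-1/D}$ for all $k\ge1$.
\item[(b)] For every saturating $\rho$ there is a nonempty open set of data on
which (\ref{crit:pen}) has no solution. On this set, $\|Z^k\|\to\infty$ whenever
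$f(Z^0)$ is sufficiently close to $\inf f$.
\end{enumerate}
\end{thm}
\begin{proof}
In (a), a fixed point $Z$ is a best approximation of rank at most $r$ to $Z+R$,
so it is stationary. Both claims follow from Lemma~\ref{lem:descent} and
Theorem~\ref{thm:main}(a).

For (b), put $\kappa=\rho_\infty/t_0$, so that $\rho(t)\ge\kappa t$ on
$[0,t_0]$. Choose $0<\eta_0<\rho_\infty$ with
$\sqrt{2\eta_0}+\eta_0/(2\kappa)<\kappa$. Let $\mathcal B$ be the ball in the
proof of Theorem~\ref{thm:main}, and choose $\sigma_0>0$ with
$\frac12\sigma_0^2\|\xi\|^2<\eta_0$ on $\mathcal B$. Consider the data
\[
X=\Lambda X^*+\sigma_0\xi,\qquad\xi\in\mathcal B,
\]
with $\Lambda$ large. Since $\Lambda X^*\in\overline{\C_r}$, we have
$\inf f<r\rho_\infty+\eta_0$. By Lemma~\ref{lem:descent}, it suffices to exclude
a fixed point $Z$ with $f(Z)\le r\rho_\infty+\eta_0$.

The residual of such a $Z$ is bounded independently of $\Lambda$. If
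$d_r(Z)\le t_0$, then $\kappa\sum_{i\ge r}d_i(Z)\le f(Z)$, so $Z$ is within a
bounded distance of a matrix of rank less than $r$. For large $\Lambda$ this
contradicts the invertible block of $X^*$. Hence $d_r(Z)>t_0$, and
\[
\tfrac12\|R\|^2+\sum_{i>r}\rho(d_i(Z))\le\eta_0 .
\]
Let $Z_-$ be the part of the SVD of $Z$ beyond the first $r$ terms. Its singular
values are below $t_0$, so
$\kappa\|Z_-\|\le\sum_{i>r}\rho(d_i(Z))\le\eta_0$. The inequality
$Q(Z\mid Z)\le Q(Z-Z_-\mid Z)$ gives
\[
\kappa\|Z_-\|\le\tfrac12\|R+Z_-\|^2-\tfrac12\|R\|^2
\le\Big(\sqrt{2\eta_0}+\frac{\eta_0}{2\kappa}\Big)\|Z_-\| .
\]
Thus $Z_-=0$ and $Z$ has rank $r$. The penalty is constant on nearby matrices of
rank $r$, so $Z$ is stationary. Then $Z/\Lambda$ is stationary for
$X^*+(\sigma_0/\Lambda)\xi$, and its observed part is within $O(1/\Lambda)$ of
$X^*$. For large $\Lambda$ this contradicts Lemma~\ref{lem:nostat}.
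\end{proof}

Lemma~\ref{lem:rich} allows any fixed $J$. So on large random patterns the
exponent $1/D$ in (a) can be made arbitrarily small. In comparison, the
objective of \textbf{Soft-Impute} approaches its minimum at rate $O(1/k)$ for
all data \cite{mht10}.

\section{Entries missing completely at random}\label{sec:mcar}
We now regard the columns as independent observations on $m$ variables, with
the missing entries chosen independently of the values. The obstacle is that a
single covariance matrix must serve all test sets. We remove it by giving each
test set its own copies of the variables.

\begin{thm}\label{thm:mcar}
For every $r\ge2$ there are an integer $m$, a distribution $(p_N)$ on the
$(r+1)$-element subsets of $\{1,\dots,m\}$, and a nonempty open set of positive
definite matrices $\Sigma$ with the following property. Let the columns of $X$
be independent and identically distributed with second-moment matrix $\Sigma$,
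for example $\mathcal N(0,\Sigma)$. Let the sets $N_j$ be drawn independently
from $(p_N)$, and independently of $X$. Then almost surely problem
(\ref{crit:rank}) has no solution for all sufficiently large $n$.
\end{thm}
\begin{proof}
\emph{An auxiliary pattern.} Start with the $q+r+1$ rows of
Section~\ref{sec:family}, with $J=0$. For each test set $S$ and each $i\in S$,
add a new row $i^S$. We use two kinds of row sets $N$:
\begin{itemize}
\item the \emph{copy} $\{i^S:i\in S\}$ of each test set;
\item for each new row $i^S$, a \emph{link} consisting of $i$, $i^S$ and $r-1$
anchors different from $i$.
\end{itemize}
The auxiliary pattern has $r$ columns observed on each of these sets. Define
$X^*$ on the copy of $S$ by a basis of $W_S$. On a link, choose columns whose
sum of outer products is $I+H_N$, where $H_N$ has ones at $(i,i^S)$ and
$(i^S,i)$ and zeros elsewhere. This matrix is positive semidefinite of rank $r$.
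Its range is the hyperplane on which coordinates $i$ and $i^S$ agree.

We check that parts (a)--(c) of Lemma~\ref{lem:local} hold for this pattern.
Parametrize the new rows by
\begin{equation}\label{eq:copy}
a_{i^S}=(1+\mu)a_i+w,\qquad w=\sum_k\gamma_ka_k,
\end{equation}
where $k$ runs over the $r-1$ anchors chosen for the link. Each link has its own
parameters $(\mu,\gamma)$, with base value zero. The column space on a link is
the hyperplane given by (\ref{eq:copy}), which has a basis analytic in
$(\mu,\gamma)$. The rows of the copy of $S$ are those of $A_S(\theta^S,s)$,
where $\theta^S$ is obtained from $\theta$ by the substitutions
\[
v_i\mapsto(1+\mu)v_i+s^{e_i}w,\qquad
(\alpha_i,y_i)\mapsto\Big((1+\mu)\alpha_i,\ y_i+\frac{s^{e_i-\delta}w}{(1+\mu)\alpha_i}\Big)
\]
for plain and cluster rows respectively. These substitutions are flat. Using
$\Phi_S(\theta^S,s)$ on the copies, we obtain a flat map $\phi$ satisfying (a).
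The invertible block lies in the anchor rows of any link whose row $i$ is an
anchor. Part (b) holds in the copy of (T4), for a suitable choice of basis.

For (c), this invertible block again gives $Z=AB$ with $A_{F_0}=I$ and
$\|A\|=O(\|Z\|)$. The links give (\ref{eq:copy}) with $\mu,\gamma=O(\Delta)$.
Substituting (\ref{eq:copy}) in the linear relation on each copy shows that the
original rows satisfy the hypotheses of Lemma~\ref{lem:rigid} with $O(\Delta)$
in place of $\Delta$. The rest of (c) is unchanged.

The proof of Lemma~\ref{lem:gap} uses only (a)--(c). So there is no best fit on
a neighborhood of $X^\circ=X^*-\sigma E$, for a fixed small $\sigma$. Let
$\Gamma_N^\circ$ be the sum of outer products of the $r$ columns of $X^\circ$ on
$N$. It has rank $r$, and on links it equals $I+H_N$.

\emph{Reduction to second moments.} Consider any data whose columns are observed
on these sets, and let $\Gamma_N$ be the corresponding sums of outer products.
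Eliminating $B$ by least squares, as in variable projection \cite{gp}, gives
\[
\min_B2L_X(AB)=F_\Gamma(A):=\sum_N\mathrm{tr}\big[(I-\Pi_N(A))\Gamma_N\big],
\]
where $\Pi_N(A)$ projects on the column space of $A_N$. A best fit exists
exactly when $F_\Gamma$ attains its infimum.

We claim that there is an $\epsilon_0>0$ such that the infimum is not attained
whenever every $\Gamma_N$ is within $\epsilon_0$ of $\Gamma_N^\circ$ plus some
multiple of $I$. Let $\lambda_N\ge0$ be the smallest eigenvalue of $\Gamma_N$.
Then $\tilde\Gamma_N=\Gamma_N-\lambda_NI$ is positive semidefinite of rank $r$,
and is within $O(\epsilon_0)$ of $\Gamma_N^\circ$. It is therefore the sum of
outer products of $r$ columns close to those of $X^\circ$. Hence
$F_{\tilde\Gamma}$ does not attain its infimum. Moreover
\[
F_\Gamma(A)=F_{\tilde\Gamma}(A)+\sum_N\lambda_N\big(r+1-\rnk(A_N)\big)
\ge F_{\tilde\Gamma}(A)+\sum_N\lambda_N .
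\]
Nearly optimal fits for $\tilde\Gamma$ are close to $X^*$, so they have
$\rnk(A_N)=r$ for all $N$ and give equality. The two infima thus differ by
$\sum_N\lambda_N$, and a minimizer of $F_\Gamma$ would minimize
$F_{\tilde\Gamma}$. This proves the claim.

\emph{The model.} Pad the matrices with zeros to size $m\times m$, and put
\[
\Sigma=aI+\sum_{\mathrm{copies}\ N}\Gamma_N^\circ+b\sum_{\mathrm{links}\ N}H_N .
\]
Give each copy the weight $\pi_N=1$ and each link the weight $\pi_N=1/b$, and
let $p_N$ be proportional to $\pi_N$. The copies are disjoint and contain no
original rows, while each link contains just one new row. So the principal
submatrices of $\Sigma$ satisfy
\[
\pi_N\Sigma_{NN}=\begin{cases}
\Gamma_N^\circ+aI&\mbox{on copies},\\
\Gamma_N^\circ+(a/b-1)I+O(1/b)&\mbox{on links},
\end{cases}
\]
with an error that does not depend on $a$. Choose $b$ so that this error is
less than $\epsilon_0/2$, and then $a$ so that $\Sigma$ is positive definite.
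Both properties persist in a neighborhood of $\Sigma$. By the strong law of
large numbers, the matrices $\Gamma_N$ of the sample, multiplied by the common
factor $n^{-1}\sum_N\pi_N$, converge almost surely to $\pi_N\Sigma_{NN}$. The
claim therefore applies for all large $n$.
\end{proof}

The covariance in Theorem~\ref{thm:mcar} is not assumed to follow a rank-$r$
factor model, and the entries of a column are not deleted independently of one
another. Whether the same conclusion can hold under independent deletion
remains open.

\begin{thebibliography}{99}
\bibitem{dsl} V.~de Silva and L.-H. Lim. Tensor rank and the ill-posedness of
the best low-rank approximation problem. \emph{SIAM J. Matrix Anal. Appl.} 30,
2008.
\bibitem{fanli} J.~Fan and R.~Li. Variable selection via nonconcave penalized
likelihood and its oracle properties. \emph{J. Amer. Statist. Assoc.} 96, 2001.
\bibitem{gg} N.~Gillis and F.~Glineur. Low-rank matrix approximation with
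weights or missing data is NP-hard. \emph{SIAM J. Matrix Anal. Appl.} 32, 2011.
arXiv:1012.0197.
\bibitem{gp} G.~Golub and V.~Pereyra. The differentiation of pseudo-inverses
and nonlinear least squares problems whose variables separate. \emph{SIAM J.
Numer. Anal.} 10, 1973.
\bibitem{hhw} D.~Hadwin, K.~Harrison and J.~Ward. Rank-one completions of
partial matrices and completely rank-nonincreasing linear functionals.
\emph{Proc. Amer. Math. Soc.} 134, 2006.
\bibitem{kiers} H.~Kiers. Weighted least squares fitting using ordinary least
squares algorithms. \emph{Psychometrika} 62, 1997.
\bibitem{mht} R.~Mazumder, T.~Hastie and R.~Tibshirani. Regularization methods
for learning incomplete matrices. arXiv:0906.2034, 2009.
\bibitem{mht10} R.~Mazumder, T.~Hastie and R.~Tibshirani. Spectral
regularization algorithms for learning large incomplete matrices. \emph{J.
Mach. Learn. Res.} 11, 2010.
\bibitem{msw} R.~Mazumder, D.~Saldana and H.~Weng. Matrix completion with
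nonconvex regularization: spectral operators and scalable algorithms.
\emph{Stat. Comput.} 30, 2020. arXiv:1801.08227.
\bibitem{mnev} N.~Mn\"ev. The universality theorems on the classification
problem of configuration varieties and convex polytopes varieties. In
\emph{Topology and Geometry: Rohlin Seminar}, Lecture Notes in Math. 1346, 1988.
\bibitem{pbn} D.~Pimentel-Alarc\'on, N.~Boston and R.~Nowak. A characterization
of deterministic sampling patterns for low-rank matrix completion. \emph{IEEE
J. Sel. Topics Signal Process.} 10, 2016.
\bibitem{qml} Y.~Qi, M.~Micha\l{}ek and L.-H. Lim. Complex best $r$-term
approximations almost always exist in finite dimensions. \emph{Appl. Comput.
Harmon. Anal.} 49, 2020.
\bibitem{sxz} A.~Shapiro, Y.~Xie and R.~Zhang. Matrix completion with
deterministic pattern: a geometric perspective. \emph{IEEE Trans. Signal
Process.} 67, 2019. arXiv:1802.00047.
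\bibitem{sj} N.~Srebro and T.~Jaakkola. Weighted low-rank approximations. In
\emph{Proc. ICML}, 2003.
\bibitem{ttv} J.~Tanner, A.~Thompson and S.~Vary. Matrix rigidity and the
ill-posedness of robust PCA and matrix completion. \emph{SIAM J. Math. Data
Sci.} 1, 2019.
\bibitem{troy} O.~Troyanskaya et al. Missing value estimation methods for DNA
microarrays. \emph{Bioinformatics} 17, 2001.
\bibitem{zhang} C.-H. Zhang. Nearly unbiased variable selection under minimax
concave penalty. \emph{Ann. Statist.} 38, 2010.
\end{thebibliography}

\end{document}
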